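\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lhat}{\hat{\lambda}}
\newcommand{\s}{\mathbf{s}}

\title{Risk-Controlling Prediction Sets with a Square-Root Holdout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-controlling prediction sets are calibrated on data that the model has never seen. If $n$ of $m$ points are withheld, the realized risk falls short of its target by about $n^{-1/2}$, and the sets are correspondingly too large. We show how to calibrate the same model with its training data as well. The finite-sample, distribution-free guarantee is retained for every learning algorithm, at the cost of logarithmically many refits. The shortfall becomes of order $m^{-1/2}+\sqrt V+n^{-1}$, where $V\le 2/n$ measures how much the model changes as data are added. We prove that this rate is optimal among black-box procedures, including those that refit on every subsample, and that the last term is unavoidable even for perfectly stable algorithms. For a sufficiently stable learner, withholding slightly more than $\sqrt m$ points is therefore as good, to first order, as having $m$ fresh calibration points. Withholding much fewer than $\sqrt m$ is not.
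\end{abstract}

\section{Introduction}

A prediction set is useful when it is both small and reliable, and each of these properties consumes labeled data. Small sets need a well-trained model, while a certificate of reliability needs an accurate measurement of that model's errors. In current practice a label serves one purpose or the other.

One way around this conflict is to assume that the learning algorithm is stable and to cross-validate. The certificate then rests on a property of the algorithm that the user can seldom check. In this paper we make no assumption on the algorithm for validity, and let stability affect only the size of the sets.

Our method, \emph{relay calibration}, begins with a pilot model fitted on a small part of the data. Almost the whole sample is new to the pilot, so it can be calibrated very precisely. Its certificate is then handed along a chain of models trained on more and more of the sample. Fewer fresh points remain at each handover, but consecutive models are also more alike, so fewer points are needed to compare them.

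To state the goal, let $L$ be a loss on prediction sets, and let $R(\T)=\E[L(Y,\T(X))]$ be the risk of a set-valued predictor $\T$ on a new point.

\begin{definition}[Risk control \cite{rcps}]
A data-dependent predictor $\T$ is an \emph{$(\alpha,\delta)$-risk-controlling prediction set} (RCPS) if $\Prob(R(\T)\le\alpha)\ge1-\delta$. We call $\alpha-R(\T)$ its \emph{slack}.
\end{definition}

\noindent Within a nested family, less slack means smaller sets. We ask how small the slack of an RCPS can be when the model is trained on all but $n$ of $m$ points.

\subsection*{Related work}

The main theorem of Bates, Angelopoulos, Lei, Malik and Jordan \cite[Theorem 1]{rcps} converts any pointwise upper confidence bound (UCB) for the risk of a nested family into an RCPS. The family must be fixed before the calibration data are seen. Later work allows non-monotone losses \cite{ltt} and data-dependent levels \cite{nguyen} under the same requirement. The pointwise bounds have also improved. Beyond the betting bounds of \cite{wsr}, Gaffke's bound is now known to be valid \cite{vt} and to attain the width given by the central limit theorem \cite{ming}. For a loss with standard deviation $\sigma$, calibration on the holdout alone has thus reached its first-order limit, $\Phi^{-1}(1-\delta)\sigma/\sqrt n$, where $\Phi$ is the standard normal distribution function.

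Reuse of training data has been studied mostly for the miscoverage loss. Bian and Barber \cite{bian} show that full conformal prediction and the jackknife+ have no high-probability guarantee for general algorithms. Their guarantee for CV+ is at level $2\alpha$, with an error that decays as the inverse square root of the fold size. Stronger guarantees hold if stability is assumed \cite{liang}, and stability also yields asymptotic confidence intervals for cross-validation \cite{bayle}. Black-box tests of stability, however, have little power when data are limited \cite{kim}.

Several ingredients of our procedure are known. Progressive validation \cite{blum} tests on each point before training on it. Mhammedi, Gr\"unwald and Guedj \cite{mgg} bound a risk by comparison with predictors fitted on part of the sample. The closest work is the recursive PAC-Bayes bound of Wu, Zhang, Ch\'erief-Abdellatif and Seldin \cite{wu}, which writes the risk of a randomized classifier through a chain of excess losses and bounds each link separately. Matching sample sizes to the variances of a telescoping sum is the principle of multilevel Monte Carlo \cite{giles}, and control variates built from extra unlabeled data were used for RCPS in \cite{einbinder}. We add a way of carrying a threshold along the chain, a sharp analysis of the slack, and matching lower bounds. The lower bounds use a black-box model in the spirit of \cite{kim,luo}. The idea of an algorithm that exploits a global constraint on the sample appears in the counterexamples of \cite{bian}.

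\subsection*{Our contribution}

Theorem~\ref{thm:valid} extends \cite[Theorem 1]{rcps} to a calibration that uses the model's own training data, with no condition on the learning algorithm. For the same split and the same fitted model, Theorem~\ref{thm:slack} and Corollary~\ref{cor:rate} reduce the slack from order $\sqrt{\log(1/\delta)/n}$ to order
\begin{equation}\label{eq:rate}
\sqrt{\Big(\frac1m+V\Big)\log\frac1\delta}\;+\;\frac1n\log\frac1\delta ,
\end{equation}
where $V$ is the measure of instability defined in \eqref{eq:V}. Theorems~\ref{thm:trap} and~\ref{thm:minimax} show that no term of \eqref{eq:rate} can be improved by a black-box procedure. To our knowledge, neither this rate nor the resulting transition at $n\asymp\sqrt m$ was known, even for the miscoverage loss.

\section{Relay Calibration}

\subsection{Setting and notation}\label{sec:setting}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,m$, be i.i.d.\ with law $P$. A \emph{learning algorithm} $\A$ maps a finite sequence of points to set-valued predictors $(\T_\lambda)_{\lambda\in[0,1]}$ that grow with $\lambda$. If $\A$ is randomized, we condition on its seeds. The loss takes values in $[0,1]$ and does not increase when the set grows, so
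\[
\ell_\lambda(z)=L(y,\T_\lambda(x))
\]
is nonincreasing in $\lambda$. We assume that these maps are jointly measurable, and that the risk of every fitted family is right-continuous in $\lambda$ and vanishes at $\lambda=1$. Finite grids of thresholds are included as step functions.

For a function $h$, possibly random, write $Ph=\int h\,dP$ and $\|h\|^2=Ph^2$. Write $P_Bh$ for the average of $h(Z_i)$ over $i\in B$. The infimum of an empty set of thresholds is $1$.

The family to be calibrated is $\A(Z_1,\dots,Z_{m-n})$, and $R(\lambda)$ denotes its risk. Fix $J\ge1$ and cut the sample into consecutive nonempty blocks
\[
I_0,\ B_0,\quad A_1,\ B_1,\quad\dots,\quad A_{J-1},\ B_{J-1},\quad B_J ,
\]
where for $k\ge1$ the blocks $A_k$ and $B_k$ have size $n_k=2^{J-k}n$. Model $0$, the pilot, is trained on $I_0$. For $1\le k<J$, model $k$ is trained on all points before $A_k$. Model $J$ is trained on all points before $B_J$, so it is the family to be calibrated. We write $t_k$, $\ell^k_\lambda$ and $R_k(\lambda)=P\ell^k_\lambda$ for the training size, loss and risk of model $k$. Note that $m-t_k=4n_k-3n$ for $k\ge1$. The block $B_0$ is meant to hold most of the sample.

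\subsection{The procedure}

Write $\delta=\delta_0+\delta_1$ with both parts positive. Fix a finite set $\Theta\subset(0,n/2]$ and positive weights $(w_\theta)_{\theta\in\Theta}$ that sum to one.

\paragraph{Step 1: calibrate the pilot.} Let $\widehat R_0^+(\lambda)$ be any bound, computed from the pilot's losses on $B_0$, such that for every $\lambda$ we have $R_0(\lambda)\le\widehat R_0^+(\lambda)$ with probability at least $1-\delta_0$, conditionally on the data in $I_0$. Following \cite{rcps}, put
\[
\lhat_0=\inf\{\lambda:\widehat R_0^+(\lambda')<\alpha\text{ for all }\lambda'\ge\lambda\},\qquad f_0=\ell^0_{\lhat_0},\qquad S_0=0 .
\]

\paragraph{Step 2: pass the threshold on.} For $k=1,\dots,J-1$, put
\begin{gather*}
\lhat_k=\inf\{\lambda:S_{k-1}+P_{A_k}(\ell^k_\lambda-f_{k-1})\le0\},\qquad f_k=\ell^k_{\lhat_k},\\
D_k=f_k-f_{k-1},\qquad S_k=S_{k-1}+P_{B_k}D_k .
\end{gather*}
Here $S_k$ estimates how far the risk has drifted from that of the pilot. Block $A_k$ selects a threshold that cancels the estimated drift, and block $B_k$ measures the result.

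\paragraph{Step 3: calibrate the final model.} With $D_J=D_J(\lambda)=\ell^J_\lambda-f_{J-1}$, put
\begin{equation}\label{eq:U}
U(\lambda)=\min_{\theta\in\Theta}\bigg\{\sum_{k=1}^JP_{B_k}\Big(D_k+\frac{\theta D_k^2}{n_k}\Big)+\frac1\theta\log\frac1{w_\theta\delta_1}\bigg\},
\qquad
\lhat=\inf\{\lambda:U(\lambda)\le0\}.
\end{equation}
The map $y\mapsto y+\theta y^2/n$ is increasing on $[-1,1]$. Hence $U$ is nonincreasing, and $\lhat$ can be found by bisection.

\begin{theorem}[Validity of relay calibration]\label{thm:valid}
For every $\A$ and $P$ as in Section~\ref{sec:setting},
\[
\Prob\big(R_0(\lhat_0)>\alpha\big)\le\delta_0
\qquad\text{and}\qquad
\Prob\big(R(\lhat)>R_0(\lhat_0)\big)\le\delta_1 .
\]
In particular, the final model with threshold $\lhat$ is an $(\alpha,\delta)$-RCPS.
\end{theorem}

Appendix~\ref{app} contains the proofs of this and all later results. As in \cite{rcps}, only the threshold at which the risk crosses its target matters. That threshold now depends on most of the data used for calibration. The procedure is arranged so that $\lambda$ enters only through the last block, and the crossing point is determined before that block is seen.

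\begin{remark}
If there is no chain, so that the pilot is the final model and $B_0$ is the holdout, then Step 1 is the whole procedure and the first inequality is \cite[Theorem 1]{rcps}. That inequality does not use boundedness of the loss.
\end{remark}

\begin{remark}
The procedure needs $J\le1+\log_2(m/n)$ extra fits. For an algorithm that reads its data once and in order, these are checkpoints of a single run.
\end{remark}

\section{Bounds on the Slack}

In this section we assume that
\begin{equation}\label{eq:cont}
R_0,\dots,R_J\text{ are continuous and }R_0(0)=\dots=R_J(0)\ge\alpha .
\end{equation}
The values at $0$ agree whenever each family starts from the empty set. We compare consecutive models at equal risk:
\begin{equation}\label{eq:V}
d_k=\sup\big\{\|\ell^k_\lambda-\ell^{k-1}_{\lambda'}\|:R_k(\lambda)=R_{k-1}(\lambda')\big\},
\qquad
V=\sum_{k=1}^J\frac{d_k^2}{n_k}.
\end{equation}
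These random quantities do not depend on how the families are parametrized, and the procedure does not need to know them.

\subsection{A finite-sample bound}

Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}[Cost of the relay]\label{thm:slack}
Assume \eqref{eq:cont} and let $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
R_0(\lhat_0)-R(\lhat)\le C\min_{\theta\in\Theta}\Big\{\theta V+\frac1\theta\log\frac5{w_\theta\delta_1\beta}\Big\}.
\]
\end{theorem}

The number of handovers enters only through $V$. Adding the slack of the pilot gives the rate \eqref{eq:rate}.

\begin{corollary}[Rate of relay calibration]\label{cor:rate}
Assume \eqref{eq:cont}, $|B_0|\ge m/4$, $\delta\le1/4$, and $V\le\bar V$ almost surely. Use Hoeffding's bound in Step 1, with $\delta_0=\delta_1=\delta/2$ and the single value $\theta=\min\{n/2,(\log(1/\delta)/\bar V)^{1/2}\}$. Then with probability at least $1-\delta$,
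\[
\alpha-R(\lhat)\le C\sqrt{\Big(\frac1m+\bar V\Big)\log\frac1\delta}+\frac Cn\log\frac1\delta .
\]
\end{corollary}

Since $d_k\le1$, the choice $\bar V=2/n$ is always allowed, and it returns the usual $n^{-1/2}$ rate. A wrong guess of $\bar V$ does not affect validity. One can avoid guessing by taking $\Theta=\{n/2,n/4,\dots\}\cap[1/2,n]$ with equal weights. Theorem~\ref{thm:slack} then adapts to the realized $V$, with a term of order $\log\log n$ added to the logarithm.

\subsection{How small can the holdout be?}

\begin{corollary}[A square-root holdout suffices]\label{cor:sqrt}
Let $m\to\infty$ with $\alpha$ and $\delta$ fixed, allowing $\A$ and $P$ to vary with $m$. Assume \eqref{eq:cont}, $n/\sqrt m\to\infty$, and $mV\to0$ in probability. Then there are deterministic choices of $\theta$ and of $\delta_1\to0$ for which
\[
R(\lhat)=R_0(\lhat_0)+o_{\Prob}(m^{-1/2}).
\]
\end{corollary}

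If $t_0$ and $n_1$ are $o(m)$, the pilot is calibrated on $m-o(m)$ fresh points at level $\delta-o(1)$. The final model then inherits the first-order performance that the chosen pointwise bound has on a sample of that size. With a bound of the efficiency established in \cite{ming}, the width $\Phi^{-1}(1-\delta)\sigma/\sqrt n$ is replaced by $\Phi^{-1}(1-\delta)\sigma/\sqrt m$, where $\sigma$ now refers to the pilot's loss.

\section{Optimality Among Black-Box Procedures}

Relay calibration looks at only $J+1$ models. One might hope to do better by examining all $\binom mn$ splits. The following definition permits that and more.

\begin{definition}[Black-box procedures]
A \emph{black-box procedure} selects a threshold $\lhat$ for $\A(Z_1,\dots,Z_{m-n})$. It may use the sample, independent randomness, and the \emph{loss table}, which lists the curve $\lambda\mapsto\ell_\lambda(Z_i)$ of $\A(\s)$ for every $i\le m$ and every finite sequence $\s$ of sample points. It is \emph{valid} if it yields an $(\alpha,\delta)$-RCPS for every $\A$ and $P$ as in Section~\ref{sec:setting}.
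\end{definition}

\subsection{The holdout term}

The first lower bound applies to each algorithm separately, including one that ignores its data.

\begin{theorem}[Every algorithm pays $1/n$]\label{thm:trap}
Suppose $L(y,\emptyset)=1$ for all $y$, and fix a valid black-box procedure. Let $\A$ and $P$ be as in Section~\ref{sec:setting}, with $X$ atomless on a standard Borel space, and let $q\in(\delta,1)$. Then with probability at least $1-\delta/q$,
\[
\alpha-R(\lhat)\ge\min\big\{\alpha,\ (1-\alpha)(1-q^{1/(en)})\big\}.
\]
\end{theorem}

For $q=\sqrt\delta$ the second term is about $(1-\alpha)\log(1/\delta)/(2en)$. If $n=o(\sqrt m)$, this is of larger order than $m^{-1/2}$, so the exponent in Corollary~\ref{cor:sqrt} is sharp. The proof alters $\A$ so that the final model fails on a region with mass of order $1/n$, while with probability $q$ not one entry of the loss table changes.

\subsection{The sampling and stability terms}

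For the second lower bound, the features lie in $\mathbb R^{J+2}$ and $L(y,\mathcal S)=1-|\mathcal S|$ for $\mathcal S\subset[0,1]$. This is the fraction of the object $[0,1]$ that the set misses.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $\alpha\in(0,1)$ and $\delta\le1/2$. Let $\epsilon_1,\dots,\epsilon_J\ge0$ satisfy $\sum_k\epsilon_k^2\le1$, and put $\bar V=\sum_k\epsilon_k^2/n_k$. For every valid black-box procedure there are $\A$ and $P$, satisfying \eqref{eq:cont} and $d_k\le\epsilon_k$ for all $k$, such that with probability at least $1/3$,
\[
R(\lhat)\le\Phi\bigg(\Phi^{-1}(\alpha)-\Phi^{-1}(1-\delta)\sqrt{\frac{1/m+\bar V}{12}}\bigg).
\]
\end{theorem}

Fix $\alpha$, and let $\delta\le1/4$ and $|B_0|\ge m/4$. Together with Corollary~\ref{cor:rate}, the two theorems determine the minimax slack over problems with $d_k\le\epsilon_k$, for every such profile. Up to factors depending only on $\alpha$, it is the smaller of one and \eqref{eq:rate} evaluated at $\bar V$.

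\section{Examples}

Consider sets $\{v:\psi_t(x,v)\le\rho\}$, where $\psi_t$ is a real score fitted on the first $t$ points and $\rho\in[-\infty,\infty]$ is an increasing reparametrization of $\lambda$. Assume \eqref{eq:cont} and
\begin{equation}\label{eq:score}
\E\|\psi_t-\psi_{t'}\|_\infty^2\le p\,(1/t-1/t')\qquad\text{for }t<t'.
\end{equation}
This holds, for instance, if the score is a $1$-Lipschitz function of the sample mean of a Hilbert-valued statistic with total variance $p$. We think of $p$ as an effective dimension. Let $\sqrt m\ll n\le m/\log^2m$, and take $t_0$ and $n_1$ of order $m/\sqrt{\log m}$.

If two scores differ by at most $\eta$, their losses satisfy $\ell'_{\rho+\eta}\le\ell_\rho\le\ell'_{\rho-\eta}$. The member of the second family with the same risk as $\ell_\rho$ lies between the same two functions. The two therefore differ by at most $\ell'_{\rho-\eta}-\ell'_{\rho+\eta}$. Below, $\eta_k=\|\psi_{t_k}-\psi_{t_{k-1}}\|_\infty$, and we use that $t_k-t_{k-1}=4n_k$ for $k\ge2$.

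\subsection{Smooth losses}

Suppose that every loss curve is $O(1)$-Lipschitz in $\rho$. An example is the missed fraction of an object whose pixel scores have a bounded density. Then $d_k=O(\eta_k)$, and \eqref{eq:score} gives
\[
\E V=O\Big(\frac p{t_0n_1}+\frac{pJ}{m^2}\Big)=O\Big(\frac{p\log m}{m^2}\Big).
\]
Corollary~\ref{cor:sqrt} applies whenever $p\log m=o(m)$. Thus the holdout may be far smaller than the dimension of the model. With a single handover the same calculation would require $n\gg p$.

\subsection{Tolerance regions}

For the miscoverage loss, suppose that the score of a test point has an $O(1)$ density. Then $d_k^2=O(\eta_k)$, and summing a geometric series gives $\E V=O(m^{-1}\sqrt{p/n})$. Corollary~\ref{cor:sqrt} applies whenever $n\gg\max\{\sqrt m,p\}$. In both examples, the sets remain valid if the assumptions of this section fail.

\section{Discussion}

The separation of training and calibration data does two jobs. It supplies an estimate of the risk, and it guards against a model that behaves differently on points it has not seen. Our results show that the training data can do the first job. Only the second needs a holdout, and its price is of order $1/n$.

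The gain depends on stability: if $d_J$ stays bounded away from zero, the rate remains $n^{-1/2}$, which Theorem~\ref{thm:minimax} shows is unavoidable in the worst case. The lower bounds do not cover procedures that inspect the internals of the algorithm or have extra unlabeled data. Finally, the constants in the procedure \eqref{eq:U} are small, but our analysis gives a large constant in Theorem~\ref{thm:slack}, and we have not measured the gain at moderate sample sizes.

\appendix
\section{Proofs}\label{app}

Throughout, $a=R_0(\lhat_0)=Pf_0$. We begin with a standard martingale bound; see \cite{fan} for inequalities of this type.

\begin{lemma}\label{lem:mart}
Let $c,x>0$. For $k=1,\dots,J$, let $h_k$ be a function determined by the points before $B_k$, with $c|h_k|\le n_k/2$. Then
\[
\Prob\bigg(\sum_{k\le j}(P-P_{B_k})h_k\ge c\sum_{k\le j}\frac{Q_k}{n_k}+\frac xc\ \text{ for some }j\le J\bigg)\le e^{-x},
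\]
both (i) with $Q_k=P_{B_k}h_k^2$ and (ii) with $Q_k=Ph_k^2$. The same holds for a single block $A_k$ and a function determined by the points before it.
\end{lemma}

\begin{proof}
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ and $e^y\le1+y+y^2$. Take $y=-ch_k(Z_i)/n_k$ with $i\in B_k$, and condition on the earlier points. Then $\E e^{y-\E y-y^2}\le1$ and $\E e^{y-\E y-\E y^2}\le1$. In either case the running product of these factors is a nonnegative supermartingale. By Ville's inequality it reaches $e^x$ with probability at most $e^{-x}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $\lambda^*=\inf\{\lambda:R(\lambda)\le a\}$, which is determined by the points before $B_J$. By right-continuity $R(\lambda^*)\le a$, so $R(\lhat)>a$ implies $\lhat<\lambda^*$. Fix $\eta>0$, put $\lambda'=\max\{\lambda^*-\eta,0\}$, and take $D_J=D_J(\lambda')$. If $\lhat<\lambda^*-\eta$, then $\lhat<\lambda'<\lambda^*$, and hence
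\[
U(\lambda')\le0<R(\lambda')-a=\sum_{k=1}^JPD_k .
\]
So for some $\theta\in\Theta$ the event of Lemma~\ref{lem:mart}(i) occurs, with $h_k=D_k$, $c=\theta$ and $x=\log(1/(w_\theta\delta_1))$. This has probability at most $\sum_\theta w_\theta\delta_1=\delta_1$. Letting $\eta\downarrow0$ proves the second inequality.

For the first, condition on the data in $I_0$ and define $\lambda^*$ and $\lambda'$ in the same way from $R_0$ and $\alpha$. If $\lhat_0<\lambda^*-\eta$, then $\widehat R_0^+(\lambda')<\alpha<R_0(\lambda')$, which has probability at most $\delta_0$. Again let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Fix $\theta\in\Theta$ and put
\[
x=\log\frac5{w_\theta\delta_1\beta}\ge1,\qquad\tau=\frac\theta{30}\le\frac n{60},\qquad\Delta=\theta V+\frac x\theta .
\]
We show that $a-R(\lhat)\le C\Delta$ outside an event of probability $5e^{-x}\le w_\theta\beta$. A union bound over $\Theta$ then finishes the proof. For $0\le k<J$ define
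\[
u_k=|Pf_k-a|,\qquad M_k=\sum_{l=1}^k(P-P_{B_l})D_l=Pf_k-a-S_k ,
\]
so that $u_0=M_0=0$, and let
\[
\bar u=\sum_{k=1}^{J-1}2^{k-J}u_k=n\sum_{k=1}^{J-1}\frac{u_k}{n_k},\qquad W=\sum_{k=1}^{J-1}\frac{PD_k^2}{n_k}.
\]

\emph{Variances.} Two losses from the same model are pointwise ordered and lie in $[0,1]$, so $\|\ell^k_\lambda-\ell^k_{\lambda'}\|^2\le|R_k(\lambda)-R_k(\lambda')|$. By \eqref{eq:cont}, every model attains the risk $a$. Passing through the members of models $k$ and $k-1$ with that risk, we get for $1\le k\le J$
\begin{equation}\label{eq:tri}
\|\ell^k_\lambda-f_{k-1}\|\le|R_k(\lambda)-a|^{1/2}+d_k+u_{k-1}^{1/2}.
\end{equation}
In particular $PD_k^2\le3(u_k+d_k^2+u_{k-1})$ for $k<J$. Since $\sum_{k=1}^{J}u_{k-1}/n_k=2\bar u/n$,
\begin{equation}\label{eq:W}
W\le3\sum_{k<J}\frac{d_k^2}{n_k}+\frac{9\bar u}n .
\end{equation}
By Lemma~\ref{lem:mart}(ii) for both signs, outside an event of probability $2e^{-x}$,
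\begin{equation}\label{eq:M}
|M_k|\le\tau W+x/\tau\qquad\text{for all }k<J .
\end{equation}

\emph{The intermediate thresholds.} For $1\le k<J$, let $x_k=x+J-k$ and
\[
r_k=2\Big(|M_{k-1}|+\frac{3\tau(d_k^2+u_{k-1})}{n_k}+\frac{x_k}\tau\Big),
\]
which is determined by the points before $A_k$. The nonincreasing function that defines $\lhat_k$ can be written as
\[
G(\lambda)=R_k(\lambda)-a-M_{k-1}+(P_{A_k}-P)(\ell^k_\lambda-f_{k-1}).
\]
Let $\lambda^\pm$ be the smallest thresholds with $R_k(\lambda^\pm)=a\pm r_k$, when they exist. By \eqref{eq:tri} and Lemma~\ref{lem:mart}(ii), outside an event of probability $e^{-x_k}$,
\[
G(\lambda^+)\ge r_k-|M_{k-1}|-\frac{3\tau(r_k+d_k^2+u_{k-1})}{n_k}-\frac{x_k}\tau
=r_k\Big(\frac12-\frac{3\tau}{n_k}\Big)>0 .
\]
Then $\lhat_k\ge\lambda^+$ and $Pf_k\le a+r_k$. If $\lambda^+$ does not exist, continuity gives $R_k<a+r_k$ everywhere, and the same conclusion holds. Symmetrically, outside an event of probability $e^{-x_k}$, either $\lambda^-$ does not exist or $G(\lambda^-)<0$, and so $Pf_k\ge a-r_k$. Thus $u_k\le r_k$ for all $k<J$, outside an event of probability $2\sum_{k<J}e^{-x_k}\le2e^{-x}$.

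Sum these inequalities with weights $2^{k-J}$. The weights total less than one, and $\sum_{k<J}2^{k-J}(J-k)\le2$. By \eqref{eq:W} and \eqref{eq:M},
\[
\bar u\le2\Big(\tau W+\frac x\tau+3\tau V+\frac{6\tau\bar u}n+\frac{x+2}\tau\Big)
\le12\tau V+\frac{30\tau}n\bar u+\frac{8x}\tau .
\]
As $30\tau/n\le1/2$, it follows that $\bar u\le24\tau V+16x/\tau\le480\Delta$.

\emph{The final threshold.} Let $\gamma=C_0\Delta$, with $C_0$ chosen below. It is determined by the points before $B_J$. If $\gamma\ge a$, there is nothing to prove. Otherwise let $\lambda^\circ$ be the smallest threshold with $R(\lambda^\circ)=a-\gamma$. Put $\lambda^\circ=1$ in the first case, and take $D_J=D_J(\lambda^\circ)$. When $\gamma<a$, \eqref{eq:tri} and the Cauchy--Schwarz inequality give $PD_J^2\le\frac32\gamma+6d_J^2+6u_{J-1}$. Since $u_{J-1}\le2\bar u$,
\[
W':=W+\frac{PD_J^2}n\le6V+\frac{21\bar u}n+\frac{3\gamma}{2n}.
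\]
The functions $h_k=D_k+\theta D_k^2/n_k$ satisfy $|h_k|\le\frac32|D_k|$ and $\sum_kPh_k=-\gamma+\theta W'$. Apply Lemma~\ref{lem:mart}(ii) to $-h_k$ with $c=\tau$. Outside a further event of probability $e^{-x}$,
\[
U(\lambda^\circ)\le-\gamma+\Big(\theta+\frac{9\tau}4\Big)W'+\frac x\tau+\frac x\theta
\le-\frac\gamma6+7\theta V+12\bar u+\frac{31x}\theta ,
\]
where we used $\theta+9\tau/4\le1.1\,\theta$ and $\theta\le n/2$. Because $\bar u\le480\Delta$, the right side is negative for a large enough absolute $C_0$. Then $\lhat\le\lambda^\circ$, so $R(\lhat)\ge a-C_0\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $h=(\log(2/\delta)/(2|B_0|))^{1/2}$, so that $\widehat R_0^+(\lambda)=P_{B_0}\ell^0_\lambda+h$. We claim that $a\ge\alpha-2h$ with probability at least $1-\delta/2$. This is clear if $\alpha\le2h$. Otherwise take $\lambda$ with $R_0(\lambda)=\alpha-2h$. By Hoeffding's inequality, $\widehat R_0^+(\lambda)<\alpha$ with probability at least $1-\delta/2$, and then $\lhat_0\le\lambda$ by monotonicity. Now add the bound of Theorem~\ref{thm:slack} with $\beta=\delta/2$.
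\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Choose $\omega\to\infty$ so slowly that $\omega\sqrt m\le n/2$ and $\omega mV\to0$ in probability. Take $\theta=\omega\sqrt m$ and $\delta_1=\beta=1/\omega$. By Theorems~\ref{thm:valid} and~\ref{thm:slack}, with probability at least $1-2/\omega$,
\[
0\le\sqrt m\,\big(a-R(\lhat)\big)\le C\Big(\omega mV+\frac{\log(5\omega^2)}\omega\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $\lhat$ and $R$ refer to the given algorithm $\A$. Put $\pi=1-q^{1/(en)}$ and
\[
\mathcal E=\big\{R(\lhat)>\max\{0,\alpha-(1-\alpha)\pi\}\big\}.
\]
We must show that $\Prob(\mathcal E)\le\delta/q$.

\emph{The altered algorithm.} Split the feature space into $r>n$ cells of probability $1/r$ each. For a sequence $\s$, let $c(\s)\in\mathbb Z^r$ count its points in each cell, and let $c=c(Z_1,\dots,Z_m)$. Vectors are compared coordinatewise, and $\mathbf e_j$ is the $j$th unit vector. Put $K=(n-1)r$, and call $v\in\mathbb Z^r$ a \emph{trap} if its entries sum to $m-K$. Negative entries are allowed. Whatever the sample, the number of traps $v\le c$ is the number of nonnegative integer vectors with sum $K$, namely
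\[
N_0=\binom{K+r-1}{r-1}.
\]
Let $\Xi$ be a random set, independent of the sample and the procedure, that contains each trap independently with probability $1-q^{1/N_0}$.

Define $\A_\Xi$ to agree with $\A$, with one exception. Suppose $\s$ consists of $m-n$ points with distinct features, $x$ is not one of these features, and $x$ lies in cell $j$. If $v\le c(\s)+\mathbf e_j$ for some $v\in\Xi$, then $\A_\Xi(\s)$ predicts the empty set at $x$ for all $\lambda<1$. For each value of $\Xi$, this algorithm meets the conditions of Section~\ref{sec:setting}.

\emph{The change can be invisible.} Let $\mathcal Q$ be the event that no $v\in\Xi$ satisfies $v\le c$. It has probability $q$ given the sample. The sample features are almost surely distinct. If $\s$ consists of $m-n$ distinct sample points, and $Z_i$ is another sample point lying in cell $j$, then $c(\s)+\mathbf e_j\le c$. So on $\mathcal Q$ the exception never applies to a sample point. The loss tables of $\A_\Xi$ and $\A$ then coincide, and the procedure returns $\lhat$ for both.

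\emph{The change raises the risk.} Let $\s_0=(Z_1,\dots,Z_{m-n})$. At least $r-n$ cells contain no withheld point. For such a cell $j$ we have $c(\s_0)_j=c_j$. Let $\mathcal V_j$ be the set of traps with $v\le c(\s_0)+\mathbf e_j$ and $v_j=c_j+1$. A trap in $\mathcal V_j$ exceeds $c$ in coordinate $j$ and in no other. Hence these sets are disjoint from one another and from $\{v\le c\}$. The vectors $c(\s_0)+\mathbf e_j-v$ with $v\in\mathcal V_j$ are exactly the nonnegative integer vectors with sum $K-n+1$ and $j$th entry zero. So each $\mathcal V_j$ has $N_1=\binom{K-n+r-1}{r-2}$ elements, and as $r\to\infty$,
\[
\frac{N_1}{N_0}=\frac{(r-1)\prod_{i=0}^{n-2}(K-i)}{\prod_{i=1}^n(K+r-i)}
\longrightarrow\frac1n\Big(1-\frac1n\Big)^{n-1}>\frac1{en},
\]
where the limit is $1$ if $n=1$.

Condition on the sample, on the procedure's randomness, and on $\mathcal Q$. The indicators $\chi_j$ that $\Xi$ meets $\mathcal V_j$ are independent, with mean $1-q^{N_1/N_0}$, which is at least $\pi$ for large $r$. On $\mathcal E$ we have $\lhat<1$, so the risk of $\A_\Xi(\s_0)$ at $\lhat$ is at least
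\[
R(\lhat)+\sum_j\chi_j\,P\big[(1-\ell^J_{\lhat})\mathbf 1_{\text{cell }j}\big],
\]
where the sum is over cells with no withheld point. This variable has conditional variance at most $1/r$. On $\mathcal E$ its conditional mean is at least
\[
R(\lhat)+\pi\big(1-R(\lhat)\big)-\frac nr\ \ge\ \alpha+(1-\alpha)\pi^2-\frac nr .
\]
By Chebyshev's inequality it exceeds $\alpha$ with conditional probability $1-o(1)$ as $r\to\infty$, uniformly on $\mathcal E$. The procedure is valid for each $\A_\Xi$, so averaging over $\Xi$ gives $\delta\ge q\,\Prob(\mathcal E)(1-o(1))$. Let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{The construction.} Let $X=(u,\zeta_0,\dots,\zeta_J)$ have independent coordinates, with a tag $u$ uniform on $\{1,\dots,M\}$ and each $\zeta_k$ uniform on $[0,1)$. The response is constant. Put $\epsilon_0=1$, $t'_0=0$, and $t'_k=t_k$ for $k\ge1$. A \emph{key} is a sequence of tags whose length is one of the distinct numbers $t'_0,\dots,t'_J$. The algorithm has parameters $\mu_\kappa\in\mathbb R$ and $\omega_{\kappa,u}\in[0,1)$ for every key $\kappa$ and tag $u$.

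Given a training sequence $\s$ and an index $k$ with $t'_k\le|\s|$, let $\s_k$ be the first $t'_k$ entries of $\s$, and let $\kappa_k$ be their tags. Define
\[
\xi_k(z)=\Phi^{-1}\big((\zeta_k+\omega_{\kappa_k,u})\bmod1\big),\qquad
H(z)=\sum_{k:\,t'_k\le|\s|}\epsilon_k\big(\mu_{\kappa_k}+\xi_k(z)\big)\mathbf 1\{z\notin\s_k\},
\]
with $\xi_k=0$ on the null set where the formula is infinite. The algorithm returns the nested intervals $[0,1-\ell_\lambda(z))$, where $\ell_\lambda(z)=\Phi(\Phi^{-1}(1-\lambda)+H(z))$.

\emph{Its stability.} From now on $\kappa_0,\dots,\kappa_J$ are the keys of the sample in its given order. For fixed parameters and training data, $\xi_0,\dots,\xi_J$ are independent standard normal variables under $P$. Put $\sigma_k^2=1+\sum_{l=0}^k\epsilon_l^2\le3$ and $N_k=\sum_{l=0}^k\epsilon_l\xi_l$. Then
\begin{equation}\label{eq:probit}
\Phi^{-1}(R_k(\lambda))=\frac1{\sigma_k}\Big(\Phi^{-1}(1-\lambda)+\sum_{l=0}^k\epsilon_l\mu_{\kappa_l}\Big),
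\end{equation}
so \eqref{eq:cont} holds. At risk $\Phi(b)$, the loss of model $k$ equals $\Phi(b\sigma_k+N_k)$ almost surely. Let $\varphi=\Phi'$. For $\sigma\ge\sigma_{k-1}$, the inequality $|b|\sigma\le|b\sigma+N_{k-1}|+|N_{k-1}|$ gives $\|b\,\varphi(b\sigma+N_{k-1})\|\le\varphi(1)+\varphi(0)<1$. Changing first $\sigma_{k-1}$ to $\sigma_k$ and then $N_{k-1}$ to $N_k$, we obtain
\[
d_k\le(\sigma_k-\sigma_{k-1})+\varphi(0)\epsilon_k\le\epsilon_k^2/2+\epsilon_k/2\le\epsilon_k .
\]

\emph{What the procedure can learn.} Draw all parameters independently, with $\mu_\kappa$ standard normal and $\omega_{\kappa,u}$ uniform. Work conditionally on the event $\mathcal D$ that the $m$ tags are distinct; its probability tends to one as $M\to\infty$. Given the sample, the variables $\xi_k(Z_i)$ use distinct parameters $\omega$. They are therefore independent standard normal variables, and independent of the $\mu_\kappa$.

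Let $\mathcal G$ be generated by the sample, the procedure's randomness, the parameters of all keys other than $\kappa_0,\dots,\kappa_J$, and the values
\[
\mu_{\kappa_k}+\xi_k(Z_i),\qquad0\le k\le J,\quad t'_k<i\le m .
\]
A sequence of sample points has the key $\kappa_k$ only if it begins with $Z_1,\dots,Z_{t'_k}$, and then the $k$th term of $H$ vanishes at these points. So the loss table and $\lhat$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\mu_{\kappa_k}$ are independent and normal, with variances $1/(1+m-t'_k)$. By \eqref{eq:probit},
\[
\Phi^{-1}(R(\lhat))=\Phi^{-1}(\alpha)+\nu\,(G+T),\qquad
\nu^2=\frac1{\sigma_J^2}\sum_{k=0}^J\frac{\epsilon_k^2}{1+m-t'_k}\ge\frac{1/m+\bar V}{12},
\]
where $T\in[-\infty,\infty]$ is $\mathcal G$-measurable and $G$ is standard normal and independent of $\mathcal G$. The last inequality uses $1+m-t_k\le4n_k$ for $k\ge1$.

\emph{Conclusion.} Validity for each value of the parameters gives $\E[\Phi(T)\mid\mathcal D]\le\delta/\Prob(\mathcal D)$. Let $z=\Phi^{-1}(1-\delta)\ge0$. The map $y\mapsto\Phi(z+\Phi^{-1}(y))$ is increasing and concave on $[0,1]$, because its derivative $\exp(-z\Phi^{-1}(y)-z^2/2)$ is nonincreasing. By Jensen's inequality,
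\[
\Prob(G+T>-z\mid\mathcal D)=\E[\Phi(z+T)\mid\mathcal D]
\le\Phi\Big(z+\Phi^{-1}\big(\delta/\Prob(\mathcal D)\big)\Big),
\]
and the right side tends to $1/2$ as $M\to\infty$. For large $M$, we thus have $R(\lhat)\le\Phi(\Phi^{-1}(\alpha)-z\nu)$ with probability above $1/3$, averaged over the parameters. Some fixed value of the parameters does at least as well as this average.
\end{proof}

\end{document}
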